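# A short proof of the convergence order of the accelerated modified Levenberg-Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of Fan's theorem on the accelerated modified Levenberg-Marquardt method for nonlinear equations (Mathematics of Computation 83 (2014), 1173–1187). Suppose that the Jacobian is Lipschitz continuous and a local error bound holds near a solution, and that the iterates stay near that solution and approach the solution set. The theorem states that they converge to a solution with order at least $\min\{1+2\delta,3\}$, where $\delta\in(0,2]$ is the exponent in the LM parameter. We obtain it by applying one estimate for a step with a frozen Jacobian twice. The same estimate shows that all late trial steps are accepted. No singular value decomposition, matrix perturbation theory or information on the rank of the Jacobian is used.

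*2010 Mathematics Subject Classification.* Primary 65K05, 90C30.

*Key words and phrases.* Nonlinear equations, Levenberg-Marquardt method, local error bound.

## 1. Introduction

The Levenberg-Marquardt (LM) method [11, 12] is a standard way to solve a system

$$F(x)=0, \tag{1.1}$$

with $F:R^n\to R^n$ continuously differentiable. Write $J(x)=F'(x)$, $F_k=F(x_k)$ and $J_k=J(x_k)$, and let $\|\cdot\|$ be the 2-norm. For a parameter $\lambda_k>0$, the LM step at $x_k$ is

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k. \tag{1.2}$$

Fast local convergence does not require a nonsingular Jacobian. Assuming a local error bound instead, Yamashita and Fukushima [14] obtained a quadratic rate for $\lambda_k=\|F_k\|^2$. Fan and Yuan [7] extended this to $\lambda_k=\|F_k\|^\delta$ with $\delta\in[1,2]$, and Fan and Pan [6] treated all $\delta\in(0,2]$.

The modified LM method of Fan [3] reuses the matrix in (1.2) for a second step,

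$$\hat d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(y_k),\qquad y_k=x_k+d_k, \tag{1.3}$$

and reaches cubic convergence for $\delta\in[1,2]$. Versions with more steps and with Hölderian assumptions are studied in [4] and [15]. In [5], Fan added a line search along $\hat d_k$ and allowed any $\delta\in(0,2]$. The main result there, [5, Theorem 3.6], gives the order $\min\{1+2\delta,3\}$. It assumes a local error bound, a locally Lipschitz Jacobian, and iterates that approach the solution set within a neighbourhood of one solution.

The proof in [5] begins with the theorem of Behling and Iusem [2] that the Jacobian has locally constant rank on the solution set. It splits the singular value decomposition (SVD) of $J_k$ into three blocks, controls them by perturbation theory, and estimates the three components of both $F_k$ and $F(y_k)$. Some of these estimates, as well as the lower bounds on the predicted reduction, are quoted from [3].

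Here we prove the same theorem from Taylor's formula and the Cauchy-Schwarz inequality. The main point is that an LM step with the frozen Jacobian $J_k$, taken from *any* point within $O(\|F_k\|)$ of $x_k$, multiplies the residual by

$$O(\lambda_k+\|F_k\|).$$

Two steps give the square of this factor, which is the source of the exponent $1+2\min\{\delta,1\}$. The estimate needs no upper bound on $\lambda_k$, so it can also be used to analyse the acceptance test.

The ingredients have precedents for the one-step method. Bounding the step by comparison with the vector to a nearest solution is the argument of Yamashita and Fukushima [14]. Passing from the error bound to the gradient $J(x)^TF(x)$ goes back, to our knowledge, to Fischer [9]; see also [10]. An error bound for the gradient is combined with the normal equations in [1] and [8, Lemma 7]. That the linear model is reliable once $\lambda_k$ dominates $\|F_k\|$ is the idea of [13, Lemma 1]. What we add is to run these arguments with the frozen Jacobian, measuring every error against the residual at the point where the step starts. We know of no earlier proof of Fan's theorem that avoids the SVD. None of the cited results is used in our proofs.

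Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 gives two remarks.

## 2. The accelerated modified Levenberg-Marquardt algorithm

### 2.1. The trial step

The steps (1.2) and (1.3) are the cases $z=x_k$ and $z=y_k$ of

$$v=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(z). \tag{2.1}$$

This vector minimizes the convex function $u\mapsto\|F(z)+J_ku\|^2+\lambda_k\|u\|^2$. Thus

$$\|F(z)+J_kv\|^2+\lambda_k\|v\|^2\le\|F(z)+J_ku\|^2+\lambda_k\|u\|^2\qquad\forall u\in R^n, \tag{2.2}$$

and the normal equations read

$$J_k^T(F(z)+J_kv)=-\lambda_kv. \tag{2.3}$$

Given a constant $\hat\alpha>1$, the trial step of [5] is

$$s_k=d_k+\alpha_k\hat d_k,\qquad \alpha_k\in\operatorname*{arg\,min}_{\alpha\in[1,\hat\alpha]}\|F(y_k)+\alpha J_k\hat d_k\|. \tag{2.4}$$

In particular,

$$1\le\alpha_k\le\hat\alpha,\qquad \|F(y_k)+\alpha_kJ_k\hat d_k\|\le\|F(y_k)+J_k\hat d_k\|. \tag{2.5}$$

### 2.2. The algorithm

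The trial step is judged by the ratio $r_k=\mathrm{Ared}_k/\mathrm{Pred}_k$ of the actual and predicted reductions

$$\begin{aligned}
\mathrm{Ared}_k&=\|F_k\|^2-\|F(x_k+s_k)\|^2,\\
\mathrm{Pred}_k&=\|F_k\|^2-\|F_k+J_kd_k\|^2+\|F(y_k)\|^2-\|F(y_k)+\alpha_kJ_k\hat d_k\|^2.
\end{aligned}$$

**Algorithm 2.1** (Algorithm AMLM of [5]).

*Step 1.* Choose $x_1\in R^n$, $\mu_1>m>0$, $0<p_0\le p_1\le p_2<1$, $\delta\in(0,2]$ and $\hat\alpha>1$. Put $k=1$.

*Step 2.* Stop if $J_k^TF_k=0$. Otherwise put $\lambda_k=\mu_k\|F_k\|^\delta$ and form $s_k$ from (1.2), (1.3) and (2.4).

*Step 3.* Put $x_{k+1}=x_k+s_k$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ if not.

*Step 4.* Put

$$\mu_{k+1}=\begin{cases}4\mu_k,& r_k<p_1,\\ \mu_k,& p_1\le r_k\le p_2,\\ \max\{\mu_k/4,\,m\},& r_k>p_2.\end{cases}$$

Increase $k$ by one and return to Step 2.

Note that $\mu_k\ge m$ for all $k$. Taking $u=0$ in (2.2) for each of the two steps, and using (2.5), we get

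$$\mathrm{Pred}_k\ \ge\ \|F_k\|^2-\|F_k+J_kd_k\|^2+\lambda_k\|\hat d_k\|^2\ \ge\ \lambda_k\big(\|d_k\|^2+\|\hat d_k\|^2\big). \tag{2.6}$$

The right-hand side is positive unless the algorithm stops, so $r_k$ is well defined.

## 3. Convergence rate of the accelerated modified LM algorithm

Let $X^*$ be the solution set of (1.1), let $x^*\in X^*$, and write $N(x^*,b)=\{x:\|x-x^*\|\le b\}$.

**Assumption 3.1.** *There are positive constants $c_1$, $L_1$ and $b<b_1$ such that the following hold.*

*(a) $\|F(x)\|\ge c_1\operatorname{dist}(x,X^*)$ for all $x\in N(x^*,b_1)$.*

*(b) $\|J(y)-J(x)\|\le L_1\|y-x\|$ for all $x,y\in N(x^*,b_1)$.*

*(c) Algorithm 2.1 generates an infinite sequence with $\operatorname{dist}(x_k,X^*)\to0$ and $x_k\in N(x^*,b)$ for all large $k$.*

Parts (a) and (b) are Assumption 3.1 of [5], and (c) is the standing hypothesis of [5, Section 3]. The lemmas there require both $x_k$ and $y_k$ to lie in $N(x^*,b_1/2)$. We allow any $b<b_1$ and assume nothing about $y_k$.

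Assumption 3.1 is in force throughout this section. All estimates are meant for large $k$, and the constants in $O(\cdot)$ do not depend on $k$. Put

$$f_k=\|F_k\|>0,\qquad \theta_k=\lambda_k+f_k.$$

Let $L_2$ be a positive bound for $\|J\|$ on $N(x^*,b_1)$, so that $F$ is $L_2$-Lipschitz there. For a point $z$, let $\bar z$ be a nearest point of the closed set $X^*$. By (c), $\bar x_k\in N(x^*,b_1)$ for large $k$. Hence

$$c_1\operatorname{dist}(x_k,X^*)\le f_k\le L_2\operatorname{dist}(x_k,X^*)\to0. \tag{3.1}$$

Since $\mu_k\ge m$ and $\delta\le2$, it follows that

$$\lambda_k\ge mf_k^2. \tag{3.2}$$

For $z,w\in N(x^*,b_1)$, integrating $J(\cdot)-J_k$ along the segment from $z$ to $w$ and using (b) gives

$$\|F(w)-F(z)-J_k(w-z)\|\le L_1\max\{\|z-x_k\|,\|w-x_k\|\}\,\|w-z\|. \tag{3.3}$$

We call a sequence $\{z_k\}$ *close* if $\|z_k-x_k\|=O(f_k)$. A close sequence eventually lies in $N(x^*,b_1)$ and satisfies $\|F(z_k)\|=O(f_k)$. When $z$ and $w$ run through close sequences, the right-hand side of (3.3) is $O(f_k\|w-z\|)$.

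### 3.1. Properties of the steps

We first show that $J_k^T$ cannot shrink a nearby value of $F$ by more than a fixed factor, even though $J_k$ may be singular.

**Lemma 3.2.** *Under Assumption 3.1, let $\{z_k\}$ be close and put $u_k=\bar z_k-z_k$. Then*

$$\|u_k\|\le c_1^{-1}\|F(z_k)\|,\qquad \|F(z_k)+J_ku_k\|=O(f_k\|F(z_k)\|), \tag{3.4}$$

*and*

$$\|F(z_k)\|\le 2c_1^{-1}\|J_k^TF(z_k)\|. \tag{3.5}$$

*Proof.* The first estimate in (3.4) is the error bound. It shows that $\{\bar z_k\}$ is close, so the second follows from (3.3) with $z=z_k$ and $w=\bar z_k$. Since $f_k\to0$, we obtain from (3.4) that

$$\begin{aligned}
\|F(z_k)\|^2&=F(z_k)^T\big(F(z_k)+J_ku_k\big)-\big(J_k^TF(z_k)\big)^Tu_k\\
&\le\tfrac12\|F(z_k)\|^2+c_1^{-1}\|J_k^TF(z_k)\|\,\|F(z_k)\|.
\end{aligned}$$

This gives (3.5). □

**Lemma 3.3.** *Under Assumption 3.1, let $\{z_k\}$ be close and let $v_k$ be the step (2.1) for $z=z_k$. Then $\|v_k\|=O(\|F(z_k)\|)$, the sequence $\{z_k+v_k\}$ is close, and*

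$$\|F(z_k+v_k)\|+\|F(z_k)+J_kv_k\|=O(\theta_k\|F(z_k)\|). \tag{3.6}$$

*Proof.* Take $u=u_k$ in (2.2). By (3.2) and (3.4),

$$\|v_k\|^2\le\frac{\|F(z_k)+J_ku_k\|^2}{mf_k^2}+\|u_k\|^2=O(\|F(z_k)\|^2).$$

Thus $\{z_k+v_k\}$ is close, and (3.3) gives

$$F(z_k+v_k)=F(z_k)+J_kv_k+e_k,\qquad \|e_k\|=O(f_k\|v_k\|).$$

Now apply (3.5) at the *new* point $z_k+v_k$, and then use (2.3):

$$\frac{c_1}{2}\|F(z_k+v_k)\|\le\|J_k^TF(z_k+v_k)\|=\|-\lambda_kv_k+J_k^Te_k\|=O(\theta_k\|v_k\|).$$

Since also $\|e_k\|=O(\theta_k\|v_k\|)$, the bound on $\|v_k\|$ yields (3.6). □

We apply Lemma 3.3 to the two steps in turn. For $z_k=x_k$, it shows that $\{y_k\}$ is close and

$$\|d_k\|=O(f_k),\qquad \|F(y_k)\|+\|F_k+J_kd_k\|=O(\theta_kf_k). \tag{3.7}$$

For $z_k=y_k$, it gives

$$\|\hat d_k\|=O(\|F(y_k)\|)=O(f_k),\qquad \|F(y_k)+J_k\hat d_k\|=O(\theta_k\|F(y_k)\|). \tag{3.8}$$

As $\alpha_k\le\hat\alpha$, we have $\|s_k\|=O(f_k)$, so $\{x_k+s_k\}$ is close. By (3.3) with $z=y_k$ and $w=x_k+s_k$, followed by (2.5), (3.8) and (3.7),

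$$\begin{aligned}
\|F(x_k+s_k)\|&\le\|F(y_k)+J_k\hat d_k\|+O(f_k\|\hat d_k\|)\\
&=O(\theta_k\|F(y_k)\|)=O(\theta_k^2f_k).
\end{aligned}\tag{3.9}$$

### 3.2. Boundedness of the LM parameter

No upper bound on $\lambda_k$ has been used so far. We now obtain one.

**Lemma 3.4.** *Under Assumption 3.1, $r_k\to1$. Consequently $x_{k+1}=x_k+s_k$ and $\mu_k=m$ for all large $k$.*

*Proof.* Put $D_k=\|d_k\|^2+\|\hat d_k\|^2$, which is $O(f_k^2)$ by (3.7) and (3.8). We have

$$\begin{aligned}
\mathrm{Ared}_k-\mathrm{Pred}_k={}&\big(\|F_k+J_kd_k\|^2-\|F(y_k)\|^2\big)\\
&+\big(\|F(y_k)+\alpha_kJ_k\hat d_k\|^2-\|F(x_k+s_k)\|^2\big).
\end{aligned}$$

By (3.3), the two vectors in the first bracket differ by at most $L_1\|d_k\|^2$, and those in the second by at most $L_1\hat\alpha(\|d_k\|+\hat\alpha\|\hat d_k\|)\|\hat d_k\|$. Both differences are $O(D_k)$. Since $\{y_k\}$ and $\{x_k+s_k\}$ are close, all four vectors have norm $O(f_k)$. Hence

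$$|r_k-1|=O\big(f_kD_k/\mathrm{Pred}_k\big).$$

If $\lambda_k\ge\sqrt{f_k}$, then (2.6) gives $\mathrm{Pred}_k\ge\sqrt{f_k}\,D_k$, so $|r_k-1|=O(\sqrt{f_k})$.

If $\lambda_k<\sqrt{f_k}$, then $\theta_k=O(\sqrt{f_k})$. By (2.6) and (3.7),

$$\mathrm{Pred}_k\ge f_k^2-O(\theta_k^2f_k^2)\ge\tfrac12f_k^2,$$

so $|r_k-1|=O(f_k)$.

Thus $r_k\to1$, and $r_k>p_2\ge p_0$ for all large $k$. From then on every step is accepted and $\mu_{k+1}=\max\{\mu_k/4,m\}$, so $\mu_k$ reaches $m$ after finitely many iterations and stays there. □

### 3.3. Convergence order of Algorithm AMLM

**Theorem 3.5** (Fan [5, Theorem 3.6]). *Let Assumption 3.1 hold, let $\delta\in(0,2]$, and put $q=\min\{1+2\delta,3\}$. Then the iterates of Algorithm 2.1 converge to a solution $x_\infty$ of (1.1), and*

$$\|x_{k+1}-x_\infty\|=O(\|x_k-x_\infty\|^q).$$

*Moreover, $\operatorname{dist}(x_{k+1},X^*)=O(\operatorname{dist}(x_k,X^*)^q)$ and $\|s_{k+1}\|=O(\|s_k\|^q)$.*

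*Proof.* By Lemma 3.4, for large $k$ we have $x_{k+1}=x_k+s_k$ and $\theta_k=mf_k^\delta+f_k=O(f_k^{\min\{\delta,1\}})$. So (3.9) becomes

$$f_{k+1}=O\big(f_k^{1+2\min\{\delta,1\}}\big)=O(f_k^q). \tag{3.10}$$

As $q>1$ and $f_k\to0$, eventually $f_{k+1}\le f_k/2$. Together with $\|s_k\|=O(f_k)$, this gives $\sum_{j\ge k}\|s_j\|=O(f_k)$. Therefore $x_k$ converges to a point $x_\infty\in N(x^*,b)$ with $F(x_\infty)=0$, and $\|x_k-x_\infty\|=O(f_k)$. In the other direction,

$$f_k\le L_2\|x_k-x_\infty\|,\qquad f_k\le2(f_k-f_{k+1})\le2L_2\|s_k\|.$$

In view of (3.1), each of $\|x_k-x_\infty\|$, $\operatorname{dist}(x_k,X^*)$ and $\|s_k\|$ thus lies between two positive constant multiples of $f_k$. All three assertions follow from (3.10). □

## 4. Final remarks

The line search entered the proof only through (2.5). Theorem 3.5 therefore holds for any rule for $\alpha_k$ that satisfies (2.5). This includes $\alpha_k\equiv1$, the modified LM method of [3].

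The conclusion of Lemma 3.3 reproduces its hypothesis, so the lemma can be iterated. Under Assumption 3.1, any fixed number $t$ of successive steps (2.1) starting from $x_k$ leads to a point with residual $O(\theta_k^tf_k)$. When $\theta_k=O(f_k)$ this is $O(f_k^{t+1})$, in agreement with the order found in [4] for the Shamanskii-like LM method.
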